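# Any Pattern of Convergence Across Clusterings of Variable Groups Is Possible for Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation can be run on single variables (GaBP) or on clusters of variables (GaBP-m). Kamper, Steel and du Preez proved that GaBP-m converges under preconditioned walk-summability, a condition that survives the merging of clusters. Their experiments indicate that clustering improves convergence, speed and accuracy. We show that none of these improvements is a general law.

Fix $p\ge3$ groups of variables, and consider the $N$ ways of merging them into at least three clusters. For any subset of these clusterings, we construct a positive definite model on which synchronous GaBP-m, started from zero messages, converges for that subset and diverges for the rest, while GaBP converges. The asymptotic rates of the convergent clusterings can be prescribed exactly and independently within an interval $(r_1,1)$. All patterns occur in every neighborhood of a single matrix on the boundary of walk-summability. The construction uses $O(N^7)$ variables, and some patterns require $N^{\Omega(1)}$. A second construction shows that, within the preconditioned walk-summable class, the computed variance of a variable can be any positive function of the clustering.

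**Keywords:** belief propagation, Gaussian distributions, clustering, walk-summability, free groups

## 1. Introduction

Suppose that the $k$ coordinates of a Gaussian vector, with precision matrix $\mathbf S$ and potential vector $\boldsymbol b$, are divided into $p\ge3$ nonempty *groups*. Each partition $\sigma$ of $\{1,\dots,p\}$ merges the groups into clusters, which can serve as the nodes for belief propagation. Following Kamper et al. (2019), we call this algorithm GaBP-m, and we write GaBP when each variable is its own node.

With one or two clusters, GaBP-m is exact. Let $\mathcal P$ be the set of partitions with at least three blocks, and let $N=|\mathcal P|$. We ask how the behavior of GaBP-m can depend on $\sigma\in\mathcal P$.

**Definition 1 (Walk-summability)** *Let $\varrho(\mathbf S)$ be the spectral radius of the entrywise absolute value of $\mathbf I-\mathbf{DSD}$, where $\mathbf D=\operatorname{diag}(s_{ii}^{-1/2})$. The matrix $\mathbf S$ is walk-summable if $\varrho(\mathbf S)<1$. It is preconditioned walk-summable for a clustering if $\boldsymbol\Lambda\mathbf S\boldsymbol\Lambda$ is walk-summable for some symmetric positive definite $\boldsymbol\Lambda$ that is block diagonal for that clustering.*

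Weiss and Freeman (2001) analyzed GaBP through computation trees. Malioutov et al. (2006) proved convergence under walk-summability, and Ruozzi and Tatikonda (2013) characterized this condition by graph covers. Kamper et al. (2019) proved that preconditioned walk-summability suffices for GaBP-m. Watanabe (2026) studies the covariance equations through operators on the universal cover and, for a given block structure, compares block versions of walk-summability with a cone condition.

Less is known about how different clusterings of one model are related. A preconditioner remains valid when clusters are merged, so the guarantee of Kamper et al. passes to all coarser clusterings. In their experiments, clustering also tended to reduce the number of iterations and improve the marginals. On the other hand, empirical work on related algorithms notes that larger regions need not improve accuracy (Welling, 2004; Vats and Moura, 2012). We know of no earlier description of the patterns that can occur. We prove the following.

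1. **Convergence.** Every subset of $\mathcal P$ is the set of convergent clusterings of some model on which GaBP converges. The value $\varrho(\mathbf S)$ can be arbitrarily close to one (Theorem 1).
2. **Speed.** Every ranking of $\mathcal P$ by asymptotic rate occurs in a walk-summable model on which GaBP is faster than all these clusterings (Theorem 1).
3. **Accuracy.** Every positive function on $\mathcal P$ is the limiting posterior variance of a variable with exact variance one, in some preconditioned walk-summable model (Theorem 2).
4. **Size.** The number of variables needed to realize all convergence patterns is $N^{\Theta(1)}$ (Theorems 1 and 3).

These results concern synchronous, undamped updates from zero messages, and clusters that are unions of groups. We choose the group sizes. Item 4 shows that large groups cannot be avoided.

The form of the result follows the theorem of Greenbaum et al. (1996) on convergence curves of GMRES. The construction borrows three ideas: linearization of noncommutative polynomials (Haagerup and Thorbjørnsen, 2005), averaging over conjugates in a free group (Powers, 1975), and the nested commutators of picture-hanging puzzles (Demaine et al., 2014). These control the posterior precisions. The posterior means require an additional exact cancellation between walks of equal length.

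## 2. Preliminaries

This section fixes the algorithm and gives a convergence criterion on an infinite tree.

### 2.1. GaBP-m

We treat all pairs of clusters as adjacent, since a zero block $\mathbf S_{ij}$ carries zero messages. Starting from $\mathbf Q_{ij}^{(0)}=\mathbf 0$ and $\mathbf v_{ij}^{(0)}=\mathbf 0$, the algorithm computes

$$
\mathbf P_i^{(n)}=\mathbf S_{ii}+\sum_{l\ne i}\mathbf Q_{li}^{(n)},\qquad
\mathbf z_i^{(n)}=\boldsymbol b_i+\sum_{l\ne i}\mathbf v_{li}^{(n)},\qquad
\mathbf P_{ij}^{(n)}=\mathbf P_i^{(n)}-\mathbf Q_{ji}^{(n)},
$$

$$
\mathbf A_{ij}^{(n)}=-\mathbf S_{ji}[\mathbf P_{ij}^{(n)}]^{-1},\qquad
\mathbf Q_{ij}^{(n+1)}=\mathbf A_{ij}^{(n)}\mathbf S_{ij},\qquad
\mathbf v_{ij}^{(n+1)}=\mathbf A_{ij}^{(n)}\big(\mathbf z_i^{(n)}-\mathbf v_{ji}^{(n)}\big).
$$

Cluster $i$ has posterior covariance $[\mathbf P_i^{(n)}]^{-1}$ and posterior mean $\boldsymbol\mu_i^{(n)}=[\mathbf P_i^{(n)}]^{-1}\mathbf z_i^{(n)}$. The exact mean is $\boldsymbol\mu=\mathbf S^{-1}\boldsymbol b$.

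**Definition 2 (Convergence and divergence)** *The algorithm converges with rate $r<1$ if all $\mathbf P_i^{(n)}$ and $\mathbf P_{ij}^{(n)}$ are positive definite and have positive definite limits, and*

$$
\sup_{\boldsymbol b}\ \limsup_{n\to\infty}\|\boldsymbol\mu^{(n)}-\boldsymbol\mu\|^{1/n}=r.
$$

*It diverges if all iterates are defined, some posterior variance is unbounded both above and below, and the posterior means are unbounded for every $\boldsymbol b$ outside a proper subspace.*

On a direct sum of models, the algorithm runs separately on each summand. We allow a cluster to be empty within a summand.

### 2.2. The Covering Tree

Let $\mathcal T$ be the universal cover of the complete graph on the clusters, with base vertex $o$. The *type* of a vertex or directed edge of $\mathcal T$ is its image in the complete graph. Placing $\mathbf S_{ii}$ on vertices of type $i$ and $\mathbf S_{ij}$ on edges of type $(i,j)$ defines a bounded self-adjoint operator $\widehat{\mathbf S}$.

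The computation tree at iteration $n$ is a ball of radius $n$ in $\mathcal T$, and the posterior is the marginal at its center (Kamper et al., 2019, Section 3). In particular, $\mathbf P_i^{(n)}$ is the Schur complement of this ball onto its center. Removing the branch of type $j$ gives $\mathbf P_{ij}^{(n)}$.

The fundamental group $\Gamma$ of the complete graph is free. It acts on $\mathcal T$, simply transitively on the vertices of each type. We use the following standard facts (Serre, 1980). Each $g\ne1$ translates a unique line, its *axis*, by an integer $\ell(g)\ge1$. Both $\ell(g)$ and the distance from $o$ to the axis are at most $\operatorname{dist}(o,go)$. Two nontrivial elements commute exactly when their axes coincide, and they are then powers of one element.

### 2.3. A Convergence Criterion

Fix a vertex $\xi$ and two types of directed edges. Let $\Omega_n$ consist of the vertices at distance $n$ from $\xi$ whose geodesic from $\xi$ begins with the first type and ends with the second. We call $(\Omega_n)$ a *shell sequence* at $\xi$. The next lemma restates on $\mathcal T$ the usual spectral criterion for the means (Moallemi and Van Roy, 2009; Du et al., 2018).

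**Lemma 1** *Suppose that $\widehat{\mathbf S}\succeq\delta\mathbf I$ with $\delta>0$, and let $\mathbf G=\widehat{\mathbf S}^{-1}$. If every shell sequence satisfies*

$$
\limsup_{n\to\infty}\Big\|\sum_{\eta\in\Omega_n}\mathbf G_{\xi\eta}\Big\|^{1/n}\le r<1,
$$

*then GaBP-m converges with rate at most $r$. Its limiting posterior covariances are the blocks $\mathbf G_{\xi\xi}$.*

**Proof** A Schur complement is obtained by minimizing a quadratic form over the eliminated variables. Hence $\mathbf P_i^{(n)}$ and $\mathbf P_{ij}^{(n)}$ decrease and remain above $\delta\mathbf I$. Finitely supported vectors are dense, so the limits $\mathbf P_i$ and $\mathbf P_{ij}$ are the Schur complements of the whole tree and of a half-tree. In particular, $\mathbf G_{\xi\xi}=\mathbf P_i^{-1}$ for $\xi$ of type $i$.

Set $\boldsymbol\epsilon_{ij}^{(n)}=\mathbf v_{ij}^{(n)}-\mathbf Q_{ij}^{(n)}\boldsymbol\mu_j+\mathbf S_{ji}\boldsymbol\mu_i$. Substituting $\boldsymbol b=\mathbf S\boldsymbol\mu$ in the updates gives

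$$
\boldsymbol\epsilon_{ij}^{(n+1)}=\mathbf A_{ij}^{(n)}\sum_{l\ne i,j}\boldsymbol\epsilon_{li}^{(n)},\qquad
\boldsymbol\mu_i^{(n)}-\boldsymbol\mu_i=[\mathbf P_i^{(n)}]^{-1}\sum_{l\ne i}\boldsymbol\epsilon_{li}^{(n)}. \tag{1}
$$

The matrices of this linear recursion tend to a matrix $\mathbf M$ with coefficients $\mathbf A_{ij}=-\mathbf S_{ji}\mathbf P_{ij}^{-1}$. If the geodesic from $\xi$ to $\eta$ has vertex types $i_0,\dots,i_n$, eliminating the half-tree beyond each of its edges gives

$$
\mathbf G_{\xi\eta}=\mathbf P_{i_0}^{-1}\mathbf A_{i_1i_0}\mathbf A_{i_2i_1}\cdots\mathbf A_{i_ni_{n-1}}.
$$

Each block of $\mathbf M^n$ is therefore a sum of boundedly many shell sums, multiplied by some $\mathbf P_{i_0}$. Thus $\mathbf M$ has spectral radius at most $r$. For any $r'>r$, there is a norm in which $\mathbf M$, and hence every sufficiently late step of (1), contracts by a factor $r'$. ■

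## 3. A Model With Two Loops

We now build a model that is sensitive to exactly one clustering in $\mathcal P$.

### 3.1. Definition of the Model

Write $\iota=\sqrt{-1}$, and fix $L_1,L_2\ge3$ and $a>0$. Take a complex variable $x$, the *hub*, and complex variables $y_{j,s}$ for $j=1,2$ and $0<s<L_j$. The precision matrix is given by the Hermitian form

$$
(1-4a)|x|^2+a\sum_{j=1}^2L_j\sum_{s=1}^{L_j}|y_{j,s}-y_{j,s-1}|^2,\qquad y_{j,0}=x,\quad y_{j,L_j}=\iota x. \tag{2}
$$

This is shorthand for a real model in the real and imaginary parts. When both parts of each variable lie in the same cluster, the real and complex updates agree, and Section 2 applies with adjoints in place of transposes.

Real GaBP corresponds to giving each complex variable its own cluster. Indeed, the diagonal $2\times2$ blocks are multiples of $\mathbf I_2$, and the other blocks are multiples of signed permutation matrices. By induction, each $\mathbf Q_{ij}^{(n)}$ is a multiple of $\mathbf I_2$, and each message consists of two scalar GaBP messages.

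Minimizing (2) over the $y$ variables leaves $(1-4a)|x|^2+2a|x-\iota x|^2=|x|^2$. The model is therefore positive definite for every $a>0$.

A real matrix is walk-summable exactly when it remains positive definite after all its off-diagonal entries are made nonpositive by changing signs. After this change, the same minimization leaves $(1-4a)|x|^2+4a(\operatorname{Re}x-\operatorname{Im}x)^2$. Hence

$$
\text{the model (2) is walk-summable if and only if } a<1/4. \tag{3}
$$

### 3.2. The Model on the Covering Tree

Fix a clustering, with $o$ lying over the cluster of the hub. The two loops in (2) trace closed walks through the clusters. Let $g_1,g_2\in\Gamma$ be their classes.

The lifted model has a hub $x_h$ at $ho$ for every $h\in\Gamma$. The $j$th path leaving $x_h$ has variables $y_{h,j,s}$ and end values $x_h$ and $\iota x_{hg_j}$. Substitute

$$
y_{h,j,s}=(1-s/L_j)\,x_h+(s/L_j)\,\iota x_{hg_j}+\tilde y_{h,j,s}.
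$$

The lifted form splits into a positive definite form in $\tilde y$ for each path and a form on the hubs with operator

$$
\mathbf H=\mathbf I-a\mathbf B,\qquad (\mathbf Bx)_h=\sum_{j=1}^2\big(\iota x_{hg_j}-\iota x_{hg_j^{-1}}\big). \tag{4}
$$

Suppose that $a\|\mathbf B\|<1$. Then $\widehat{\mathbf S}$ is bounded below by a positive constant. Write $(\mathbf H^{-1})_{h,h'}=\gamma(h^{-1}h')$.

Consider the entry of $\mathbf G$ between a fixed variable and the copy with index $h$ of another. For all but finitely many $h$, the substitution expresses it as a linear combination of at most four values $\gamma(h'hh'')$. The coefficients and the elements $h',h''$ do not depend on $h$. Since $\Gamma$ maps shell sequences to shell sequences, Lemma 1 applies whenever

$$
\limsup_{n\to\infty}\Big|\sum_{h:\ h\eta\in\Omega_n}\gamma(h)\Big|^{1/n}\le r<1 \tag{5}
$$

holds for every vertex $\eta$ and every shell sequence.

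### 3.3. Two Kinds of Clustering

**Definition 3 (Benign pair)** *A pair $(g_1,g_2)$ is benign if one of the following holds:*

1. *$g_1=g_2=1$.*
2. *$g_1=z^{m_1}$ and $g_2=z^{m_2}$, where $z\ne1$, $m_1$ is even and $m_2$ is odd.*
3. *Both elements are nontrivial, and their axes have no common edge.*

The next two lemmas are proved in Appendices A and B.

**Lemma 2** *If $(g_1,g_2)$ is benign, there are $a_0>1/4$ and $r_0<1$ such that GaBP-m on (2) converges with rate at most $r_0$ for all $0<a\le a_0$.*

Lemma 2 also covers GaBP. In that case the two axes project onto two edge-disjoint cycles, so they have no common edge.

**Lemma 3** *Suppose that $g_1=g_2=g\ne1$.*

1. *If $0<a<1/4$, then GaBP-m on (2) converges with rate exactly $\lambda^{1/\ell(g)}$, where $\lambda\in(0,1)$ solves $2a(\lambda+\lambda^{-1})=1$.*
2. *If $a>1/4$ is transcendental, then GaBP-m diverges.*

Transcendence serves only to exclude countably many degenerate values of $a$.

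### 3.4. Choosing the Loops

Consider closed walks $w$ from $1$ in the complete graph on $\{1,\dots,p\}$, with stationary steps allowed. Walks are multiplied by concatenation and inverted by reversal, and $|w|$ denotes length. Replacing each index by its block in $\sigma$ gives a class $[w]_\sigma$ in the fundamental group $\Gamma_\sigma$ of the complete graph on the blocks.

Write $\sigma\ge\tau$ if $\sigma$ equals $\tau$ or is obtained from it by merging blocks. In that case $[w]_\tau=1$ implies $[w]_\sigma=1$. Let $\mathcal P_0$ consist of $\mathcal P$ and the one-block partition, which we denote by $0$. The following lemmas are proved in Appendix C.

**Lemma 4** *There are walks of length $O(N^2)$ with the following properties.*

1. *For each $\tau\in\mathcal P_0$, there is a walk $u$ with $[u]_\tau=1$ and $[u]_\sigma\ne1$ for all $\sigma\in\mathcal P$ with $\sigma\not\ge\tau$.*
2. *For each $\tau\in\mathcal P$, there is a walk $t$ with $[t]_\tau\ne1$ and $[t]_\sigma=1$ for all $\sigma>\tau$.*

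**Lemma 5** *For each $\tau\in\mathcal P$, there are walks $w_1,w_2$ of length $O(N^6)$ such that $[w_1]_\tau=[w_2]_\tau\ne1$, while $([w_1]_\sigma,[w_2]_\sigma)$ is benign for every other $\sigma\in\mathcal P$.*

## 4. Dependence of GaBP-m on the Clustering

We first prescribe convergence and speed, then accuracy. Finally we bound the number of variables from below.

### 4.1. Convergence and Speed

**Theorem 1** *For every $p\ge3$, there are $r_0<1$ and a positive definite matrix $\mathbf S_*$ on $O(N^7)$ variables, divided into $p$ groups, with $\varrho(\mathbf S_*)=1$ and the following property.*

*For every neighborhood $\mathcal U$ of $\mathbf S_*$, there is $r_1\in[r_0,1)$ such that, for every $\mathcal F\subseteq\mathcal P$ and every function $r:\mathcal F\to(r_1,1)$, some positive definite $\mathbf S\in\mathcal U$ satisfies:*

1. *GaBP converges with rate at most $r_0$.*
2. *For each $\sigma\in\mathcal F$, GaBP-m converges with rate exactly $r(\sigma)$.*
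3. *For each $\sigma\in\mathcal P\setminus\mathcal F$, GaBP-m diverges.*
4. *$\mathbf S$ is walk-summable if and only if $\mathcal F=\mathcal P$.*

**Proof** For each $\tau\in\mathcal P$, take the walks of Lemma 5 and a copy of (2) with $L_j=|w_j|$ and parameter $a_\tau$. Both lengths are at least three because the walks have nontrivial classes. Put the hub in group $1$, and put $y_{j,s}$ in the group visited by $w_j$ at step $s$.

Let $\mathbf S$ be the direct sum of these $N$ models and one independent standard variable in each group. It is positive definite and has $O(N^7)$ variables. Define $\mathbf S_*$ by setting every $a_\tau=1/4$.

Lemma 2 applies to summand $\tau$ under GaBP and under every $\sigma\in\mathcal P\setminus\{\tau\}$. Choose $a_0>1/4$ and $r_0<1$ that work in all these finitely many cases. Choose $0<\delta<\min(1/4,\,a_0-1/4)$ so that $\mathbf S\in\mathcal U$ whenever all $|a_\tau-1/4|<\delta$.

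The rate in Lemma 3 is continuous and increases to one as $a\uparrow1/4$. Hence there is $r_1\in[r_0,1)$ such that each summand, under its own clustering, attains every rate in $(r_1,1)$ at a parameter in $(1/4-\delta,1/4)$.

For $\tau\in\mathcal F$, choose $a_\tau$ to give rate $r(\tau)$. For $\tau\notin\mathcal F$, choose a transcendental $a_\tau\in(1/4,1/4+\delta)$. Under GaBP all summands converge with rate at most $r_0$, which proves item 1. Under $\sigma$ the same holds for all summands except summand $\sigma$, so Lemma 3 gives items 2 and 3.

Item 4 follows from (3). Finally, $\mathbf S_*$ is a limit both of walk-summable matrices and of matrices that are not walk-summable, so $\varrho(\mathbf S_*)=1$. ■

For example, $\mathcal F=\varnothing$ gives a model on which GaBP converges and every clustering in $\mathcal P$ fails. Taking $\mathcal F=\mathcal P\setminus\{\tau\}$ makes one clustering fail while all finer and all coarser ones succeed. Taking $\mathcal F=\mathcal P$ gives any ranking of speeds in a walk-summable model.

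### 4.2. Accuracy

**Theorem 2** *Let $p\ge3$, let $s:\mathcal P\to(0,\infty)$ be any function, and let $m\ge1$. There is a model with $p$ groups that is preconditioned walk-summable for every partition of the groups and has variables $X_1,\dots,X_m$ with the following property. Each has exact variance one and limiting posterior variance $s(\sigma)$ under every $\sigma\in\mathcal P$. The number of remaining variables, and their exact and limiting variances, do not depend on $m$.*

**Proof** Set $s(0)=1$, and let $n$ be a large integer. For each $\tau$, use its walks from Lemma 4 to form the formal sums

$$
q_\tau=\frac1{n\sqrt2}\sum_{l=1}^n(u^l-tu^l)\quad(\tau\in\mathcal P),\qquad q_0=\frac1n\sum_{l=1}^nu^l.
$$

Write $q_\tau=\sum_jc_{\tau j}w_{\tau j}$ without collecting terms, so that $\sum_jc_{\tau j}^2=1/n$. Let $\|q_\tau\|_\sigma$ be the Euclidean norm of the coefficients after terms with the same class in $\Gamma_\sigma$ have been collected.

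By Lemma 4, $\|q_\tau\|_\tau=1$, and $\|q_\tau\|_\sigma=0$ for $\sigma>\tau$. For all other $\sigma\in\mathcal P_0$, the element $[u]_\sigma$ has infinite order, so $\|q_\tau\|_\sigma^2\le2/n$. Thus the matrix $(\|q_\tau\|_\sigma^2)_{\sigma,\tau\in\mathcal P_0}$ tends to the identity as $n\to\infty$.

*The model.* Place independent standard Gaussian variables $Z_\tau$ in group $1$. For each term of $q_\tau$, start a Gaussian random walk at $Z_\tau$ and place its successive values in the groups visited by $w_{\tau j}$. Its increments are independent of everything else and have equal variances summing to $1/n$. Its last value $Y_{\tau j}$ lies in group $1$. We give every walk positive length by adding a stationary step if necessary.

For weights $\alpha_\tau>0$ to be chosen, place in group $1$ the variables

$$
X_\nu=\sum_{\tau,j}\sqrt{\alpha_\tau}\,c_{\tau j}Y_{\tau j}+W_\nu,\qquad \nu=1,\dots,m,
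$$

where the $W_\nu$ are independent with variance $1/n$. Add an independent variable to any empty group.

*The variances.* Replacing the $X_\nu$ by the $W_\nu$ is a change of variables within group $1$, after which the graph of the model is a forest. Its lift consists of disjoint copies of the finite trees of this forest. Hence $\widehat{\mathbf S}$ is bounded below by a positive constant, $\mathbf G$ has finite range, and Lemma 1 applies.

The copy of $Y_{\tau j}$ at $o$ descends from the copy of $Z_\tau$ at $[w_{\tau j}]_\sigma^{-1}o$. Two such variables share an ancestor exactly when they have the same $\tau$ and the same class in $\Gamma_\sigma$. The limiting variance of $X_\nu$ is therefore

$$
\frac1n+\sum_{\tau\in\mathcal P_0}\alpha_\tau\Big(\|q_\tau\|_\sigma^2+\frac1{n^2}\Big).
$$

For $\sigma=0$ this is the exact variance. Equating it to $s(\sigma)$ for all $\sigma\in\mathcal P_0$ gives a linear system whose solution tends to $\alpha_\tau=s(\tau)$ as $n\to\infty$. For large $n$ the solution is positive.

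*The preconditioner.* The change of variables has matrix $\mathbf C=\mathbf I+\mathbf e\mathbf c'$, where $\mathbf e$ indicates the $X$ coordinates and $\mathbf c$ is supported on the $Y$ coordinates. The matrix $\mathbf C'\mathbf{SC}$ is positive definite and its graph is a forest, so it is walk-summable (Malioutov et al., 2006).

Let $\mathbf D_\varepsilon$ be diagonal, with entries $1/\varepsilon$ on the $X$ coordinates and one elsewhere. Set

$$
\mathbf C_\varepsilon=\mathbf C+\varepsilon\mathbf c\mathbf e',\qquad
\boldsymbol\Lambda=\mathbf C_\varepsilon\mathbf D_\varepsilon=\mathbf D_\varepsilon+\mathbf e\mathbf c'+\mathbf c\mathbf e'.
$$

For small $\varepsilon>0$, the matrix $\boldsymbol\Lambda$ is symmetric, positive definite and block diagonal for the groups. Walk-summability is an open condition and is invariant under positive diagonal scaling. Hence $\boldsymbol\Lambda\mathbf S\boldsymbol\Lambda=\mathbf D_\varepsilon\mathbf C_\varepsilon'\mathbf S\mathbf C_\varepsilon\mathbf D_\varepsilon$ is walk-summable for small $\varepsilon$. ■

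Kamper et al. measure accuracy by the average Kullback–Leibler divergence between exact and computed univariate marginals. As $m\to\infty$ in Theorem 2, this average tends to $\frac12\big(\log s(\sigma)+1/s(\sigma)-1\big)$, which can be any nonnegative function of $\sigma$. Every strict ranking of $\mathcal P$ by their measure therefore occurs. This is consistent with their covariance error bound, whose constants depend on the model and the preconditioner.

### 4.3. The Number of Variables

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Suppose that for every $\mathcal F\subseteq\mathcal P$, some model with at most $k$ variables in $p$ nonempty groups makes GaBP-m converge on $\mathcal F$ and diverge on $\mathcal P\setminus\mathcal F$, in the sense of Definition 2. Then $k\ge N^c$.*

**Proof** We have $3\le p\le k$ and $N\le k^k$. Fix the number of variables and their groups, for which there are at most $k^{k+1}$ choices.

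Let $E_\sigma$ be the set of matrices for which the precision updates under $\sigma$ have a fixed point $(\mathbf Q_{ij})$ with all $\mathbf P_i$ and $\mathbf P_{ij}$ positive definite. Convergence implies $\mathbf S\in E_\sigma$.

Conversely, such a fixed point satisfies $\mathbf Q_{ij}\preceq\mathbf 0=\mathbf Q_{ij}^{(0)}$. The updates preserve this order, so $\mathbf P_i^{(n)}\succeq\mathbf P_i\succ\mathbf 0$ for all $n$. This excludes negative variances, and hence divergence. A model realizing $\mathcal F$ therefore has $\mathcal F=\{\sigma:\mathbf S\in E_\sigma\}$.

Introducing inverses and Cholesky factors as extra unknowns describes $E_\sigma$ by an existential formula with $k^{O(1)}$ variables and $k^{O(1)}$ polynomials of bounded degree. We use two results from real algebraic geometry.

- Such a formula is equivalent to a quantifier-free one in which the number and degrees of the polynomials are at most $2^{k^{O(1)}}$ (Basu et al., 1996).
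- A family of $s$ polynomials of degree at most $d$ in $v$ variables has at most $(O(sd))^v$ sign patterns (Pollack and Roy, 1993).

There are at most $k^2$ matrix entries, so the $N$ sets $E_\sigma$ have at most $2^{k^{O(1)}}$ membership patterns. Realizing all subsets requires $2^N\le2^{k^{O(1)}}$. ■

## 5. A Small Example

The mechanism behind Theorem 1 is visible with six variables. Let

$$
\mathbf S=\begin{bmatrix}\mathbf I_2&-\beta\mathbf C\\-\beta\mathbf C'&\mathbf I_4\end{bmatrix},\qquad
\mathbf C=\begin{bmatrix}1&1&1&1\\1&1&-1&-1\end{bmatrix},\qquad\beta=0.36.
$$

The distinct eigenvalues are $0.28$, $1$ and $1.72$, and $\varrho(\mathbf S)=\sqrt8\,\beta\approx1.018$.

Under GaBP, the precisions $P_{ij}^{(n)}$ with $i\le2<j$ have a common value $P$. Put $c=\beta^2/(P-\beta^2)$ and $a=\beta^2/(1-4\beta^2)$. Two iterations send $c$ to $a/(1-3ac)$. Along both parities of $n$, the value $c$ increases to the smaller fixed point, $c\approx0.395$, where all posterior precisions are positive.

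At this fixed point, two steps of (1) map the four errors entering variable $1$ to those entering variable $2$, and conversely, by

$$
c\,\operatorname{diag}(1,1,-1,-1)(\mathbf 1\mathbf 1'-\mathbf I_4).
$$

The eigenvalues are $\pm c$ and $\pm\iota\sqrt3\,c$. Since $\sqrt3\,c<0.69$, GaBP converges.

Now use the clusters $\{1\},\{2\},\{3,4\},\{5,6\}$. Replace each pair by its normalized sum and difference. The differences decouple, leaving a scalar four-cycle with couplings $\pm\sqrt2\,\beta$. Its precision update is $P\mapsto1-2\beta^2/P$, which has no real fixed point because $8\beta^2>1$. Merging these two pairs thus destroys convergence.

## 6. Conclusion

Preconditioned walk-summability guarantees convergence for a clustering and for all coarser ones. Convergence itself has no such structure. When the groups may be large, the outcomes for $N-1$ clusterings in $\mathcal P$ imply nothing about the remaining one, even if GaBP converges and $\varrho(\mathbf S)$ is arbitrarily close to one. In particular, no sufficient condition that survives merging can also be necessary. Within the preconditioned walk-summable class, every strict ranking by speed and every strict ranking by accuracy occurs.

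Our prescribed rates lie near one, and the condition number of $\mathbf S_*$ depends on $p$. We have not determined which patterns remain possible under a fixed bound on the condition number, or with damped or asynchronous updates.

## Appendix A. Proof of Lemma 2

We verify (5) for a shell sequence at $\xi$ and a vertex $\eta$, in each case of Definition 3.

**Case 1.** Here $\mathbf B=\mathbf 0$, so $\gamma$ is supported at the identity and (5) holds with $r=0$.

**Case 2.** On each coset of $\langle z\rangle$, the operator $\mathbf B$ is a convolution whose Fourier symbol has modulus $2|\sin m_1\theta+\sin m_2\theta|$. The value four would require both $m_1\theta$ and $m_2\theta$ to be odd multiples of $\pi/2$. The parities of $m_1$ and $m_2$ exclude this, so $\|\mathbf B\|<4$.

Choose $a_0>1/4$ with $\kappa=a_0\|\mathbf B\|<1$. For $a\le a_0$, the Neumann series shows that $\gamma$ is supported on $\langle z\rangle$ and that

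$$
|\gamma(z^m)|\le\frac{\kappa^{|m|/\max(|m_1|,|m_2|)}}{1-\kappa}.
$$

If $z^m\eta\in\Omega_n$, then $|m|\ge(n-O(1))/\operatorname{dist}(o,zo)$. Summing the geometric tail proves (5), with $r$ independent of $a$, $\xi$ and $\eta$.

**Case 3.** Let $\zeta_1,\zeta_2$ be closest vertices on the two axes, and let $\beta\ge0$ be their distance. Consider a word

$$
h=g_{j_1}^{e_1}\cdots g_{j_m}^{e_m},\qquad j_\nu\ne j_{\nu+1},\quad e_\nu\ne0.
$$

Let $h_\nu$ be the product of its first $\nu$ factors, and write $\|h\|=\sum_\nu|e_\nu|$.

Join $h_{\nu-1}\zeta_{j_\nu}$ to $h_\nu\zeta_{j_\nu}$ along a translate of the axis of $g_{j_\nu}$. For $\nu<m$, continue to $h_\nu\zeta_{j_{\nu+1}}$ along a translate of the segment $[\zeta_1,\zeta_2]$. The two axes and this segment are pairwise edge-disjoint, so the resulting path never backtracks. It is the geodesic from $\zeta_{j_1}$ to $h\zeta_{j_m}$, and its length is

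$$
\sum_\nu|e_\nu|\,\ell(g_{j_\nu})+(m-1)\beta. \tag{6}
$$

This exceeds $\operatorname{dist}(\zeta_{j_1},\zeta_{j_m})$, so $h\ne1$. Hence $g_1,g_2$ freely generate a subgroup.

On each coset of this subgroup, $\mathbf B$ is the adjacency operator of the four-regular tree with phases on the edges. Phases on a tree can be removed by a diagonal unitary, so $\|\mathbf B\|=2\sqrt3$ (Kesten, 1959).

Take $a_0=2/7<1/(2\sqrt3)$. For $a\le a_0$, let $c\in(0,1/2]$ solve $c=a(1+3c^2)$. Substitution in (4) verifies that $\gamma$ vanishes off the subgroup, and that on it

$$
\gamma(h)=\frac{c^{\|h\|}\,\iota^{e_1+\dots+e_m}}{1-4ac}. \tag{7}
$$

This function is square summable because $3c^2<1$. For $a\ge1/4$ it is not absolutely summable, so we must use cancellation.

Let $D$ bound the distances from $\xi$ and $\eta$ to $\zeta_1$ and $\zeta_2$. Call a factor of $h$ *inner* if it is not among the first $D+1$ or the last $D+1$ factors.

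Suppose that $h$ has an inner factor. The geodesic from $\xi$ to $h\eta$ is obtained from the path above by attaching a segment of length at most $D$ at each end and removing backtracks. At most $D$ edges of the path disappear at either end. The type of the first edge and the change in length at the beginning therefore depend only on the first $D+1$ factors. Translating by $h^{-1}$ gives the corresponding statement at the other end.

Together with (6), this shows that changing the sign of an inner exponent does not affect whether $h\eta\in\Omega_n$. If that exponent is odd, the change reverses the sign of (7). Flipping the first odd inner exponent thus cancels all such words in pairs. Only the set $\mathcal W$ of words whose inner exponents are all even contributes to (5).

Set $c_1=5/9$. Then $\sum_{h\in\mathcal W}c_1^{\|h\|}$ is finite. To see this, note that for each $m$ there are two alternating sequences $(j_\nu)$ and at most $2D+2$ factors that are not inner. Each of those contributes $2c_1/(1-c_1)$, while each inner factor contributes

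$$
\frac{2c_1^2}{1-c_1^2}=\frac{25}{28}<1.
$$

Finally, $c/c_1\le9/10$, and $h\eta\in\Omega_n$ implies $\|h\|\ge(n-O(1))/L$, where $L=\max_j\operatorname{dist}(o,g_jo)$. The sum in (5) is therefore $O\big((9/10)^{n/L}\big)$. ■

## Appendix B. Proof of Lemma 3

Write $\ell=\ell(g)$. For $a<1/4$, we have $a\|\mathbf B\|<1$. The function $\gamma$ is supported on $\langle g\rangle$, where $\gamma(g^m)$ is a constant multiple of $\iota^m\lambda^{|m|}$. Since $\operatorname{dist}(\xi,g^m\eta)=|m|\ell+O(1)$, condition (5) gives convergence with rate at most $\lambda^{1/\ell}$.

Every finite principal minor of $\widehat{\mathbf S}$ is a polynomial in $a$ with integer coefficients. It is positive for $0<a<1/4$, and hence nonzero at every transcendental $a$. In both cases of the lemma, all iterates and all eliminations below are therefore defined.

### B.1. Reduction to a Tridiagonal System

In the graph of lifted complex variables, the component of the root hub is a chain. Its hubs are indexed by $g^l$, $l\in\mathbb Z$, and consecutive hubs are joined by two paths. Each original variable $v$ has one copy $(l,v)$ for each $l$.

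Multiply the variables with index $l$ by $\iota^l$. The matrix of the chain becomes real and shift invariant, with nonpositive off-diagonal entries. The lifted exact mean takes the value $\iota^l\mu_v$ at $(l,v)$.

For large $\pm l$, the copy $(l,v)$ lies at distance $|l|\ell+c_v^\pm$ from $o$, where the $c_v^\pm$ are constants. Choose $n_0$ so that, for every $m$, the ball of radius $n=n_0+m\ell$ contains all copies with $|l|\le m$. For large $m$, the parts of the chain in this ball beyond hubs $m$ and $-m$ are shifts of two fixed finite sets $E_+$ and $E_-$.

Subtract the lifted exact mean $\widehat{\boldsymbol\mu}$ from the solution on the ball. The difference solves the system on the ball with right-hand side $\widehat{\mathbf S}_{\mathrm{in},\mathrm{out}}\widehat{\boldsymbol\mu}_{\mathrm{out}}$.

Eliminate everything except hubs $-m,\dots,m$. The resulting system is tridiagonal, with off-diagonal entries $-2a$. Its diagonal entries are one, except for real constants $\kappa_\pm$ at the ends. Its right-hand side is zero, except for $\iota^{\pm m}f_\pm$ at the ends. Here $f_\pm$ are linear functionals of $\boldsymbol\mu$, and neither $\kappa_\pm$ nor $f_\pm$ depends on $m$.

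The functional $f_+$ is nonzero. Indeed, the outside copies that contribute to it lie at distance exactly $n+1$, so at most one copy of each original variable contributes. For $a<1/4$, the matrix on $E_+$ is positive definite with nonpositive off-diagonal entries. Its inverse is nonnegative, and is positive between variables connected within $E_+$. The first outside copy on a path running right from hub $m$ thus has a nonzero coefficient. This coefficient is a rational function of $a$ with algebraic coefficients, so it is also nonzero at transcendental $a$.

From now on, take $\boldsymbol b$ outside the proper subspace on which $f_+=0$. Define

$$
\phi_\pm(0)=1,\qquad\phi_\pm(1)=\frac{\kappa_\pm}{2a},\qquad2a\big(\phi_\pm(l+1)+\phi_\pm(l-1)\big)=\phi_\pm(l).
$$

Up to powers of $2a$, these are determinants of end blocks of the tridiagonal matrix, so they are nonzero. Eliminating from both ends gives the posterior variance $V_m$ and mean error $\varepsilon_m$ of the root hub:

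$$
\frac1{V_m}=1-2a\frac{\phi_+(m-1)}{\phi_+(m)}-2a\frac{\phi_-(m-1)}{\phi_-(m)},\qquad
\varepsilon_m=V_m\Big(\frac{\iota^mf_+}{\phi_+(m)}+\frac{\iota^{-m}f_-}{\phi_-(m)}\Big). \tag{8}
$$

### B.2. The Case $a<1/4$

Here $\phi_\pm(m)=C_\pm\lambda^{-m}+C_\pm'\lambda^m$. The ratios $V_m/\phi_\pm(m)$ are entries of inverses of uniformly positive definite matrices, so they are bounded. Since $V_m$ has a positive limit, $C_\pm\ne0$. Therefore

$$
|\varepsilon_m|=V_m\lambda^m\big(|f_+/C_++(-1)^mf_-/C_-|+o(1)\big).
$$

The leading coefficient is nonzero for at least one parity of $m$. The rate is thus at least $\lambda^{1/\ell}$.

### B.3. The Case $a>1/4$

Let $\theta\in(0,\pi/2)$ satisfy $\cos\theta=1/(4a)$. Since $a$ is transcendental, $\theta/\pi$ is irrational. There are real constants $C_\pm\ne0$, $\omega_0$ and $\psi$ such that $\phi_\pm(m)=C_\pm\sin(\omega\pm\psi)$, where $\omega=m\theta+\omega_0$. Equation (8) becomes

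$$
V_m=\frac{\cos2\psi-\cos2\omega}{4a\sin\theta\,\sin2\omega},\qquad
|\varepsilon_m|=\frac{\big|(f_+/C_+)\sin(\omega-\psi)+(-1)^m(f_-/C_-)\sin(\omega+\psi)\big|}{2a\sin\theta\,|\sin2\omega|}.
$$

Along each parity of $m$, the angles $\omega$ are dense modulo $2\pi$. The numerator of $V_m$ cannot vanish at both $\omega=0$ and $\omega=\pi/2$. One of these points is a simple pole, so $V_m$ is unbounded above and below.

For at least one parity, the numerator of $|\varepsilon_m|$ is the modulus of a nonzero linear combination of $\sin\omega$ and $\cos\omega$. It cannot vanish at both points either, so $\varepsilon_m$ is unbounded. ■

## Appendix C. Proofs of Lemmas 4 and 5

### C.1. Proof of Lemma 4

Suppose that $\sigma\in\mathcal P$ and $\sigma\not\ge\tau$. Choose $i,j$ in one block of $\tau$ but in different blocks of $\sigma$, and choose $l$ in a third block of $\sigma$. The walk

$$
v_{\sigma\tau}=(1,i,j,l,i,1)
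$$

is trivial in $\Gamma_\tau$ and nontrivial in $\Gamma_\sigma$.

**Part 1.** Start with the trivial walk $u$, and treat the partitions $\sigma\not\ge\tau$ in turn. At each step, replace $u$ by $uv_{\sigma\tau}^m$. Free groups have no torsion, so each partition treated so far, including $\sigma$, makes this product trivial for at most one $m$. Some $1\le m\le N+1$ avoids all these values. The final length is at most $5N(N+1)$.

**Part 2.** Partitions with at most two blocks have trivial groups. If $\tau$ has three blocks, a walk around one triangle of blocks therefore suffices.

Otherwise $\Gamma_\tau$ is not cyclic. For each $\sigma\in\mathcal P$ with $\sigma>\tau$, the walk $v_{\tau\sigma}$ is nontrivial in $\Gamma_\tau$ and trivial in $\Gamma_\sigma$. We combine these walks by commutators.

Let $t'$ and $t''$ be nontrivial in $\Gamma_\tau$. There is a walk $z$, either trivial or of the form $(1,i,j,1)$, such that $t'$ and $zt''z^{-1}$ do not commute in $\Gamma_\tau$. Otherwise a generating set of $\Gamma_\tau$ would preserve the axis of $t'$, and $\Gamma_\tau$ would be cyclic.

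The commutator of $t'$ and $zt''z^{-1}$ is nontrivial in $\Gamma_\tau$, and is trivial wherever $t'$ or $t''$ is trivial. Its length is at most $2|t'|+2|t''|+12$. Combining the walks $v_{\tau\sigma}$ along a balanced binary tree gives $t$, of length $O(4^{\lceil\log_2N\rceil})=O(N^2)$. ■

### C.2. Proof of Lemma 5

Take $u$ and $t$ from Lemma 4. Let $K$ be the least power of two exceeding $|u|$, and let $J=4K|t|+6|u|+1$. Define

$$
w_1=t^K,\qquad w_2=u^J(t^Ku)u^{-J}.
$$

These walks have length $O(N^6)$. In $\Gamma_\tau$, both equal $[t]_\tau^K\ne1$. If $\sigma>\tau$, both are trivial in $\Gamma_\sigma$, which is case 1 of Definition 3. For any remaining $\sigma$ we have $[u]_\sigma\ne1$. We work in $\Gamma_\sigma$ and omit the brackets.

Suppose that $u$ and $t$ commute. Then $u=z_0^\alpha$ and $t=z_0^\beta$ for some $z_0\ne1$, with $0<|\alpha|\le|u|$. Write $\alpha=2^s\alpha'$ with $\alpha'$ odd, and set $z=z_0^{2^s}$. Since $K>2^s$, the integer $m_1=K\beta/2^s$ is even. We have $w_1=z^{m_1}$ and $w_2=z^{m_1+\alpha'}$, which is case 2.

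Suppose instead that $u$ and $t$ do not commute. Let $g$ be either $t^K$ or $t^Ku$. Neither commutes with $u$.

The axes of $g$ and $u$ overlap in fewer than $\ell(g)+\ell(u)$ edges. Otherwise, after inverting $g$ if necessary, $gu$ and $ug$ would agree at a vertex of the overlap. Since the action is free, they would be equal.

The nearest-point projection of the axis of $g$ onto the axis of $u$ is thus a point or a segment, of length less than $|g|+|u|$. Projection does not increase distances, and the axis of $g$ passes within $|g|$ of $o$. This segment therefore lies within

$$
2|g|+|u|\le2K|t|+3|u|<J/2
$$

of the projection of $o$.

Conjugation by $u^J$ moves the segment for $t^Ku$ by at least $J$ along the axis of $u$. The axes of $w_1$ and $w_2$ then have disjoint projections, so they are disjoint. This is case 3. ■
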